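\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\textbf{Optimal Debiasing of Ensemble Kalman--Bucy Filters\\ at a Fixed Ensemble Size}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article asks how much of the bias of an ensemble Kalman--Bucy filter can be removed without enlarging the ensemble. We treat time-discretized linear Gaussian models whose Kalman filter is exponentially stable and has a covariance of trace at most $r$. Once $N\ge\sC_0r$, the smallest worst-case bias among all adjoint-free filters that run the model $N$ times per step lies between $(\mathsf{c}r/N)^N$ and $(\sC(r/N)\log(N/r))^N$. The usual ensemble filters have a bias of order $1/N$. The upper bound is attained by a new online filter, uniformly in time, dimension and step size, and the signal may be unstable. Until this bias is reached, the average of $M$ independent runs has mean square error $\mathcal{O}(r^2/(NM))$, which no single ensemble of size $NM$ can improve. An exactly unbiased version has the same error rate and finite expected size. For fixed $r$ it needs more than $N$ members with probability $N^{-(2+o(1))N}$, and this too is optimal. The threshold is sharp in order: if $N\le r/256$, averaging independent runs of any filter fails to reach the Monte Carlo rate.
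\end{abstract}

\section{Introduction}

On a probability space $(\Omega,\mathscr{F},\PP)$, consider a hidden signal and an observation process
\begin{equation}\label{eq:ct}
d\mathbf{X}_\tau=\mathbf{A}_\tau\mathbf{X}_\tau\,d\tau+\mathbf{R}_\tau^{1/2}d\mathbf{W}_\tau,\qquad
d\mathbf{Y}_\tau=\mathbf{C}_\tau\mathbf{X}_\tau\,d\tau+d\mathbf{V}_\tau ,
\end{equation}
in $\mathbb{R}^{d_x}$ and $\mathbb{R}^{d_y}$, driven by independent Brownian motions. The conditional mean of the signal is given by the Kalman--Bucy filter. In geophysical applications $d_x$ is too large for its covariance to be propagated. Moreover, the dynamics are often available only as a program that advances a given state, with no adjoint. The ensemble Kalman filter \cite{Ev94} and its continuous-time form, the ensemble Kalman--Bucy filter (EnKBF), advance $N$ states instead. The number $N$ determines the memory and the number of model runs per step.

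Replacing the covariance by a sample covariance biases the filter, an effect known in data assimilation as inbreeding \cite{HM98}. Time-uniform analysis of the EnKBF began with \cite{DT18} and is surveyed in \cite{BD23}. In discrete time, \cite{DH23,DNR26} prove time-uniform bias bounds of order $1/N$, in one dimension and for $N$ above the state dimension respectively. That an effective dimension can replace the state dimension is shown in \cite{MT18} for a modified filter, and in \cite{CSW26} for noiseless dynamics. Multilevel and multi-index methods \cite{HLT16,CJY22,HST22} lower the total cost, but their largest ensemble still grows as a power of the required accuracy.

Bias matters because it is the part of the error that survives the averaging of independent runs. \'Alvarez, Chada and Jasra \cite{ACJ22} proposed to remove it by randomizing the time step and the ensemble size, following \cite{Mc11,RG15}. They left unbiasedness and finiteness of the variance unproved. Their ensemble size has a polynomial tail, so in practice they truncate it to bound cost and memory, and a bias returns which their experiments put at order $1/N$. This leads to three questions. Is some bias unavoidable at a bounded ensemble size? How small can it be? When can many small ensembles do the work of a large one?

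We answer all three for the time-discretized problem, in terms of an effective dimension $r$.
\begin{itemize}
\item For fixed $r$, the least bias at size $N$ is $N^{-(1+o(1))N}$. Accuracy $\epsilon$ can therefore be reached by averaging ensembles of size $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$, and of no smaller size.
\item There is an exactly unbiased filter with finite expected size and time-uniform variance. It exceeds a budget of $N$ members with probability $N^{-(2+o(1))N}$, the least possible.
\item If $N\ge\sC_0r$, then $M$ independent ensembles of size $N$ match the best single ensemble of size $NM$, for all $M$ up to a number exponentially large in $N$. If $N\le r/256$, no filter attains the rate $1/M$.
\end{itemize}

The filter is built from several known ideas. Its deterministic part is a reduced-rank square-root filter \cite{VH97}, truncated by the shrinkage rule of Frequent Directions \cite{Li13}. Representing the truncated covariance by a random ensemble goes back to \cite{HVS01}. We expand the exact filter around the reduced-rank one in a Neumann series, estimate its terms by $U$-statistics \cite{Ho48,KV17}, and stop the series at random \cite{Mc11,RG15,Ly15}. Higher-order bias reduction for functions of a single covariance is studied in \cite{Ko21}. The new points are that one ensemble member suffices for each order of the series, in a single forward pass and uniformly in time, and that the moments stay controlled when the order is as large as the ensemble.

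The lower bounds use the hidden Haar theorem of Derezi\'nski, Epperly and Meyer \cite{DEM26}. Their bound for transpose-free linear solvers is the model for Theorem \ref{thm:lower}(ii). Bounds on the bias need further arguments. One tests the filter against the sign of a determinant, and the other multiplies the loss of information over many time steps.

Section \ref{sec:model} describes the model and states the main theorems. Section \ref{sec:unb} constructs the filter and discusses its cost, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Model and Background}\label{sec:model}

This section fixes the class of models and the class of algorithms, and then states the results. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|U\|_{L^2}=\E[|U|^2]^{1/2}$.

\subsection{Kalman--Bucy Filters}

Let $\Delta\in(0,1]$ be a step size and let $t\in\mathbb{N}_0$ count the steps. We consider
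\begin{equation}\label{eq:model}
X_{t+1}=A_{t+1}X_{t}+R_{t+1}^{1/2}W_{t+1},\qquad Y_t=C_tX_t+V_t,\qquad X_0\sim\mathcal{N}(\cM_0,R_0),
\end{equation}
where the $W_t,V_t$ are standard Gaussian vectors, independent of each other and of $X_0$. The Euler scheme for \eqref{eq:ct} has this form, with $A=I+\Delta\mathbf{A}$, $R=\Delta\mathbf{R}$, $C=\Delta^{1/2}\mathbf{C}$ and $Y_t$ the observation increment divided by $\Delta^{1/2}$. The case $\Delta=1$ is the usual discrete-time problem.

Our target is $\cM_t=\E[X_t\mid Y_0,\dots,Y_{t-1}]$. Put $S_t=C_t^\top C_t$. The conditional covariance satisfies $\cP_0=R_0$ and
\[
\cP_{t+1}=\mathcal{F}_t\cP_tA_{t+1}^\top+R_{t+1},\qquad \mathcal{F}_t=A_{t+1}(I+\cP_tS_t)^{-1}.
\]
Let $\mathcal{E}_{s,t}=\mathcal{F}_{t-1}\cdots\mathcal{F}_s$, with $\mathcal{E}_{s,s}=I$. Fix $\kappa\ge16$ and $\alpha\in(0,1/4]$. For $r\ge1$, let $\mathfrak{M}(r)$ be the set of models \eqref{eq:model}, with any $d_x$, $d_y$ and $\Delta$, such that
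\begin{itemize}
\item[(A1)] $\|A_t\|^2\le1+\kappa\Delta$ and $\|S_t\|\le\kappa\Delta$ for all $t$;
\item[(A2)] $\|\mathcal{E}_{s,t}\|\le\kappa e^{-\alpha\Delta(t-s)}$ for all $s\le t$;
\item[(A3)] $\tr\cP_t\le r$ for $t\ge0$, and $\tr R_t\le r\Delta$ for $t\ge1$.
\end{itemize}
We call $r$ the effective dimension. Assumption (A2) concerns the exact filter, and the signal may be unstable and partially observed. Every time-invariant detectable and stabilizable model satisfies (A1)--(A3) for some $(\kappa,\alpha,r)$ \cite{AM79}. The class grows with $\kappa$ and $1/\alpha$, so the normalization of these two numbers excludes no model.

Throughout, $\sC$ denotes a constant that may change from line to line, and $\sC_0,\sC_1,\sC_2,\delta_0$ denote fixed positive constants. \emph{All of them depend on $(\kappa,\alpha)$ only.}

\subsection{Ensemble Filters}

An \emph{ensemble filter} is a randomized algorithm that knows $\kappa,\alpha,r,\Delta,\cM_0$ and all $C_t,R_t$, and works in stages. At stage $t\ge1$ it has seen $Y_0,\dots,Y_{t-1}$. It makes \emph{model runs} $x\mapsto A_tx$ on vectors of its choice, possibly adaptively, and then outputs an estimate $\widehat m_t$ of $\cM_t$. It has no other access to $A_t$, and its random seed is independent of the signal and the data. Its \emph{size} $\mathsf{N}$ is the supremum of the numbers of runs made in one stage.

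The vanilla and deterministic EnKBFs with $N$ members have size $N$, with or without inflation and localization. At a fixed step size, multilevel filters and the randomized filters of \cite{ACJ22} are also ensemble filters.

Let $Y$ be the data sequence, and let $\widehat m^{(1)}_t,\dots,\widehat m_t^{(M)}$ come from runs with the same data and independent seeds. Define
\begin{gather*}
\Bias=\sup\big\|\E[\widehat m_t\mid Y]-\cM_t\big\|_{L^2},\qquad
\MSE_M=\sup\Big\|\frac1M\sum_{j=1}^M\widehat m_t^{(j)}-\cM_t\Big\|_{L^2}^2,\\
\mathsf{p}(N)=\sup\PP(\mathsf{N}>N\mid Y).
\end{gather*}
The first two suprema run over $\mathfrak{M}(r)$ and all $t$. The third runs over $\mathfrak{M}(r)$ and all data. We consider only filters with $\MSE_1<\infty$. The bias--variance decomposition gives
\begin{equation}\label{eq:bv}
\max\{\Bias^2,\MSE_1/M\}\le\MSE_M\le\Bias^2+\MSE_1/M .
\end{equation}

\subsection{Error-to-size rates}

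The first theorem describes the filter of Section \ref{sec:unb}.

\begin{theorem}\label{thm:upper}
There exist $\sC_0$ and $\sC$ such that, for all $r\ge1$ and all integers $N\ge\sC_0r$, the number
\[
\varrho=\sC\,\frac rN\log\frac Nr
\]
is at most $1/2$ and the following hold.
\begin{itemize}
\item[(i)] There is an ensemble filter of size at most $N$ such that, for all $M\ge1$,
\[
\Bias\le\varrho^N,\qquad \MSE_M\le\frac{\sC r^2}{NM}+\varrho^{2N}.
\]
\item[(ii)] There is an ensemble filter, whose size is drawn once at time $0$, such that for all $M\ge1$ and all integers $N'\ge N$,
\[
\Bias=0,\qquad \MSE_M\le\frac{\sC r^2}{NM},\qquad \mathsf{p}(N')\le\varrho^{2N'} .
\]
In particular, its expected size is less than $N+1$.
\end{itemize}
\end{theorem}

The second theorem shows that the bias, the overflow probability, the variance and the threshold on $N$ are all essentially optimal.

\begin{theorem}\label{thm:lower}
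There is an absolute constant $\mathsf{c}>0$ such that every ensemble filter has the following properties, for all $r\ge1$ and all integers $N,M\ge1$.
\begin{itemize}
\item[(i)] If $N\ge r$, then
\[
\Bias^2+\mathsf{p}(N)\,(\MSE_1+r)\ge(\mathsf{c}r/N)^{2N}.
\]
In particular, a filter of size at most $N$ has $\Bias\ge(\mathsf{c}r/N)^N$.
\item[(ii)] If the size is at most $N$ and $NM\ge r$, then $\MSE_M\ge\mathsf{c}r^2/(NM)$.
\item[(iii)] If the size is at most $N$ and $N\le r/256$, then
\[
\MSE_M\ge\frac r{512}\,M^{-\beta},\qquad \beta=\frac{\log4}{\log(r/(16N))}\le\frac12 .
\]
\end{itemize}
\end{theorem}

The exponent $\beta$ tends to zero with $N/r$. So, far below the effective dimension, averaging is of almost no use. Above it, averaging is as good as enlarging the ensemble for all $M\le\varrho^{-2N}/N$. Taking logarithms in the two theorems gives the exact leading constants.

\begin{cor}
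Fix $r\ge1$.
\begin{itemize}
\item[(i)] As $N\to\infty$, the infimum of $\Bias$ over filters of size at most $N$ is $N^{-(1+o(1))N}$.
\item[(ii)] As $N\to\infty$, the infimum of $\mathsf{p}(N)$ over unbiased filters with $\MSE_1\le r$ is $N^{-(2+o(1))N}$.
\item[(iii)] As $\epsilon\to0$, the least size at which $\MSE_M\le\epsilon^2$ is possible for some $M$ is
\[
(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .
\]
\end{itemize}
\end{cor}

\begin{rem}
The target is the exact filter of the discretized model. The upper bounds are uniform in $\Delta$, but the discretization bias itself is not removed. The filter is different from that of \cite{ACJ22}, and we do not prove that the latter is unbiased. The lower bounds are worst-case statements, proved with time-varying models and $\Delta=1$. They do not exclude better rates on subclasses with spatial structure, where localization applies.
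\end{rem}

\section{Unbiased Estimation}\label{sec:unb}

In this section we construct the filter. One part of the ensemble runs a deterministic low-rank filter, which we call the \emph{pilot}. Each remaining member is a random \emph{probe}, and removes one order of the error of the pilot.

\subsection{General problem}

Fix an integer $n\ge1$ and put $\delta=r/n$. For a matrix $Q\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, let
\[
[Q]_n=(Q-\lambda_{n+1}I)_+ ,
\]
where the subscript $+$ denotes the positive part. This matrix has rank at most $n$. The pilot starts from $m_0=\cM_0$, $P_0=[R_0]_n$ and $D_0=R_0-P_0$. Write
\begin{gather*}
H_t=I+C_tP_tC_t^\top,\qquad \nu_t=Y_t-C_tm_t,\qquad \beta_t=C_t^\top H_t^{-1}\nu_t,\\
\widetilde S_t=C_t^\top H_t^{-1}C_t=S_t(I+P_tS_t)^{-1},\qquad F_t=A_{t+1}(I+P_tS_t)^{-1}.
\end{gather*}
Note that $0\preceq\widetilde S_t\preceq S_t$. The pilot evolves by
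\begin{equation}\label{eq:pilot}
\begin{aligned}
m_{t+1}&=A_{t+1}(m_t+P_t\beta_t),\\
P_{t+1}&=\big[F_tP_tA_{t+1}^\top+[R_{t+1}]_n\big]_n,\\
D_{t+1}&=F_tP_tA_{t+1}^\top+R_{t+1}-P_{t+1}.
\end{aligned}
\end{equation}
Thus $D_t$ is the covariance discarded at step $t$. One step takes at most $n+1$ model runs: one for the mean, and one for each column of a square root of $(I+P_tS_t)^{-1}P_t$. None of the matrices above depends on the data.

Let $\Phi_{s,t}=F_{t-1}\cdots F_s$, and define the kernel
\[
\Gamma(s,s')=\sum_{u=0}^{s\wedge s'}\Phi_{u,s}D_u\Phi_{u,s'}^\top .
\]
Fix $t\ge1$, which we suppress in the notation. For matrix-valued kernels $K_1,\dots,K_k$ on $\{0,\dots,t\}^2$, define the multilinear map
\[
T_k(K_1,\dots,K_k)=\sum_{s_1,\dots,s_k<t}K_1(t,s_1)\widetilde S_{s_1}K_2(s_1,s_2)\cdots\widetilde S_{s_{k-1}}K_k(s_{k-1},s_k)\beta_{s_k}.
\]

\begin{prop}\label{prop:series}
There is $\delta_0$ such that, if $\delta\le\delta_0$, then for every model in $\mathfrak{M}(r)$, every $t$ and all data,
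\begin{equation}\label{eq:series}
\cM_t=m_t+\sum_{k\ge1}(-1)^{k-1}T_k(\Gamma,\dots,\Gamma).
\end{equation}
\end{prop}

The problem is now to estimate the terms of \eqref{eq:series}, although $\Gamma$ involves the adjoint of the model.

\subsection{Strategy}

Put
\[
\theta_t=\frac{\tr D_t}{r},\qquad \gamma=\frac{\alpha}{4(\kappa+2)},\qquad p_t=1-e^{-\gamma\theta_t}.
\]
A probe is a vector $\xi_t$ with a scalar weight $w_t$. At each time $t\ge0$ it \emph{restarts} with probability $p_t$, independently of everything else. Before its first restart, $\xi_t=0$ and $w_t=0$. From then on,
\begin{equation}\label{eq:probe}
(\xi_t,w_t)=\begin{cases}
\big(D_t^{1/2}\omega_t,\ 1/p_t\big)&\text{if it restarts at time }t,\\
\big(F_{t-1}\xi_{t-1},\ w_{t-1}/(1-p_t)\big)&\text{otherwise,}
\end{cases}
\end{equation}
where the $\omega_t$ are independent standard Gaussian vectors. A probe needs at most one model run per step. It defines the kernel
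\[
\widehat\Gamma(s,s')=w_{s\vee s'}\,\xi_s\xi_{s'}^\top\,\mathbf{1}\{\text{no restart in }(s\wedge s',\,s\vee s']\}.
\]
This kernel has mean $\Gamma$. Because of the restarts, its fluctuations decay exponentially in $|s-s'|$, as its mean does. This is the source of the uniformity in time.

Given independent probes with kernels $\widehat\Gamma^1,\widehat\Gamma^2,\dots$, define for $k\le J$
\[
U_{k,J}=\frac{(J-k)!}{J!}\sum_{\substack{i_1,\dots,i_k\le J\\ \text{distinct}}}T_k\big(\widehat\Gamma^{i_1},\dots,\widehat\Gamma^{i_k}\big).
\]
The next result is the main estimate. It holds up to and including the order $k=J$.

\begin{prop}\label{prop:moments}
There is $\sC_1\ge1$ such that, if $\delta\le\delta_0$, $J\ge n$ and $1\le k\le J$, then $\E[U_{k,J}\mid Y]=T_k(\Gamma,\dots,\Gamma)$ and
\[
\|U_{k,J}\|_{L^2}\le\sC_1^k\sqrt{r\delta}\,\delta^{k-1},\qquad \|U_{1,J}-T_1(\Gamma)\|_{L^2}\le\frac{\sC r}{\sqrt J}.
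\]
\end{prop}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Debiased ensemble filter
\smallskip\hrule
\begin{enumerate}
\item \textbf{Input:} a rank $n$ and the law of a positive integer $\cJ$.
\item \textbf{Initialize:} sample $\cJ$. Start the pilot and $\cJ$ independent probes.
\item \textbf{Iterate:} advance the pilot by \eqref{eq:pilot} and the probes by \eqref{eq:probe}.
\item \textbf{Output:} at each time $t$, return
\begin{equation}\label{eq:est}
\widehat m_t=m_t+\sum_{k=1}^{\cJ}\frac{(-1)^{k-1}}{\PP(\cJ\ge k)}\,U_{k,\cJ}.
\end{equation}
\end{enumerate}
\hrule\medskip

The size is at most $n+1+\cJ$. For Theorem \ref{thm:upper} we take
\begin{equation}\label{eq:param}
\ell=\log(N/r),\qquad n=\lceil N/\ell\rceil,\qquad J=N-n-1,\qquad x=2\sC_1\ell e^{-\ell}.
\end{equation}
In part (i), $\cJ=J$. In part (ii), $\cJ\ge J$ and $\PP(\cJ\ge k)=x^{2(k-2)}$ for $k>J$.

\subsection{Discussion on Costs}

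Theorem \ref{thm:upper} counts model runs. We now show that the past need not be stored, and give a variant whose remaining arithmetic is comparable to that of a square-root ensemble filter.

Arrange the probes in $\cJ$ groups of sizes $b_1,\dots,b_{\cJ}$. Let $g(i)$ be the group of probe $i$, and let $K^j$ be the average of the kernels in group $j$. The \emph{ordered} estimator is
\begin{equation}\label{eq:ord}
\widehat m^{\rm ord}_t=m_t+\sum_{k=1}^{\cJ}\frac{(-1)^{k-1}}{\PP(\cJ\ge k)}\,T_k(K^1,\dots,K^k).
\end{equation}
Put $a_j=\PP(\cJ\ge j-1)/\PP(\cJ\ge j)$. Define the following matrices and vector, indexed by the probes:
\begin{gather*}
\Lambda_t=\operatorname{diag}\Big(\frac{a_{g(i)}w_t^i}{b_{g(i)}}\Big),\qquad
\Theta_t=\operatorname{diag}\Big(\frac{\mathbf{1}\{i\text{ does not restart at }t\}}{1-p_t}\Big),\\
L_t(i,i')=(\xi_t^i)^\top\widetilde S_t\xi_t^{i'}\,\mathbf{1}\{g(i')=g(i)+1\},\qquad h_t(i)=(\xi_t^i)^\top\beta_t .
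\end{gather*}

\begin{prop}\label{prop:rec}
We have $\widehat m_t^{\rm ord}=m_t+\sum_{i:\,g(i)=1}c_t(i)\,\xi_t^i$, where $c_0=0$, $B_0=\Lambda_0$ and
\begin{align*}
c_{t+1}&=\Theta_{t+1}(I+B_tL_t)^{-1}(c_t+B_th_t),\\
B_{t+1}&=\Lambda_{t+1}+\Theta_{t+1}\big[(I+B_tL_t)^{-1}B_t-\Lambda_t\big]\Theta_{t+1}.
\end{align*}
The matrix $B_tL_t$ is nilpotent, so the inverse always exists.
\end{prop}

This is a Kalman update in ensemble space in which only one block superdiagonal of the Gram matrix is kept. Suppose that the leading $n+1$ eigenpairs of $R_t$ are available. Then a step with $N$ members takes $\mathcal{O}((d_x+d_y)N^2+N^3)$ operations, besides the model runs, $\mathcal{O}(N)$ products with $C_t$, and $\mathcal{O}(N)$ draws from $\mathcal{N}(0,R_t-[R_t]_n)$.

When all $b_j=1$, averaging \eqref{eq:ord} over the orderings of the probes gives \eqref{eq:est}. This takes no further model runs, but its arithmetic is factorial in $\cJ$. Most of Theorem \ref{thm:upper} survives without the averaging.

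\begin{prop}\label{prop:cheap}
Let $b_1=n$ and $b_j=b\in\{1,\dots,n\}$ for $j\ge2$, so that the size is at most $2n+1+(\cJ-1)b$. There is $\sC_2$ such that, if $y:=\sC_2r^2/(nb)\le1/2$, the ordered estimator has the following properties.
\begin{itemize}
\item[(i)] If $\cJ=J$ is constant, then $\Bias\le\sC\sqrt r\,(\sC_1r/n)^J$ and $\MSE_1\le\sC r^2/n$.
\item[(ii)] If $\PP(\cJ\ge k)=y^{k-1}$, then $\Bias=0$, $\MSE_1\le\sC r^2/n$, and the expected size is at most $3n+1$.
\end{itemize}
\end{prop}

Part (i), with $b=1$, $n=\lfloor N/\log N\rfloor$ and $J=N-2n$, gives the optimal bias $N^{-(1+o(1))N}$ with polynomial arithmetic. Part (ii), with $b=n$ of order $r$, gives an unbiased filter whose size has a geometric tail. Averaging its runs yields a mean square error of $\epsilon^2\le r$ at an expected cost of $\mathcal{O}(r^2\epsilon^{-2})$ model runs per step.

\section{Conclusion}\label{sec:conc}

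A bounded ensemble cannot be exactly unbiased on all models, but the familiar bias of order $1/N$ is far from necessary. Above the effective dimension, each member can remove almost a full factor $r/N$ from the bias, at no cost in the order of the variance. Well below it, independent runs cannot replace a larger ensemble.

Several questions remain. Our bounds on $\Bias^{1/N}$ differ by a factor of order $\log(N/r)$. We do not know whether the optimal overflow exponent can be reached with polynomial arithmetic. It would also be useful to remove the discretization bias at a fixed ensemble size, to treat nonlinear signals, and to test the filter numerically.

\appendix
\section{Proofs}

In Sections \ref{app:pilot}--\ref{app:upper} the model belongs to $\mathfrak{M}(r)$. We put
\[
\lambda=\alpha\Delta/8,\qquad \psi(s,s')=e^{-3\lambda|s-s'|},
\]
and we repeatedly use
\begin{equation}\label{eq:geo}
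\Delta\sum_{j\in\mathbb{Z}}e^{-2\lambda|j|}\le\Delta(1+1/\lambda)\le1+8/\alpha .
\end{equation}

\subsection{Results for the pilot}\label{app:pilot}

\begin{lem}\label{lem:pilot}
We have $D_t\succeq0$ and $\|D_t\|\le\delta\theta_t$. For all $u\le s$,
\begin{equation}\label{eq:theta}
\sum_{v=u}^s\theta_v\le(\kappa+2)\big(1+\Delta(s-u)\big),\qquad \sum_{v=0}^s\theta_ve^{-\lambda(s-v)}\le\sC .
\end{equation}
If $\delta_0$ is small enough and $\delta\le\delta_0$, then $\|\Phi_{s,t}\|\le\kappa e^{-4\lambda(t-s)}$ for all $s\le t$.
\end{lem}

\begin{proof}
The eigenvalues of $Q-[Q]_n$ are $\min(\lambda_i,\lambda_{n+1})$. So this matrix is positive semidefinite, and its norm is at most its trace divided by $n$. Each $D_t$ is a sum of at most two such matrices, which proves the first claim.

The Riccati map is monotone and $D_t\succeq0$. Hence $P_t\preceq\cP_t$ and $\tr P_t\le r$. By (A1) and (A3), for $v\ge1$,
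\[
\tr D_v\le(1+\kappa\Delta)\tr P_{v-1}+r\Delta-\tr P_v\le\tr P_{v-1}-\tr P_v+(\kappa+1)r\Delta .
\]
Also $\tr D_0\le r-\tr P_0$. Summing gives the first bound in \eqref{eq:theta}. For the second, split the sum backwards from $s$ into blocks of $\lceil1/\Delta\rceil$ terms. Block number $j\ge0$ contributes at most $2(\kappa+2)e^{-\alpha j/8}$.

For stability we use the standard identities (see e.g.\ \cite[Lemma 3.1]{DNR26})
\[
F_u=\mathcal{F}_u\big(I+(\cP_u-P_u)\widetilde S_u\big),\qquad
\cP_{u+1}-P_{u+1}=\mathcal{F}_u(\cP_u-P_u)F_u^\top+D_{u+1}.
\]
Iterating them gives
\begin{align}
\Phi_{s,v}&=\mathcal{E}_{s,v}+\sum_{u=s}^{v-1}\mathcal{E}_{u,v}(\cP_u-P_u)\widetilde S_u\Phi_{s,u},\label{eq:duh1}\\
\cP_t-P_t&=\sum_{u=0}^t\mathcal{E}_{u,t}D_u\Phi_{u,t}^\top .\label{eq:duh2}
\end{align}
Suppose that $\|\cP_u-P_u\|\le\alpha/(2\kappa^2)$ for all $u<t$. This is vacuous for $t=0$. By \eqref{eq:duh1}, the numbers $f_v=e^{\alpha\Delta(v-s)}\|\Phi_{s,v}\|$ satisfy $f_v\le\kappa+\frac{\alpha\Delta}2\sum_{u=s}^{v-1}f_u$ for $s\le v\le t$. Hence $f_v\le\kappa(1+\alpha\Delta/2)^{v-s}$, which gives the claimed bound on $\Phi$ up to time $t$. Now \eqref{eq:duh2} and \eqref{eq:theta} give $\|\cP_t-P_t\|\le\sC\delta$, with $\sC$ independent of $t$. The induction closes if $\sC\delta_0\le\alpha/(2\kappa^2)$.
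\end{proof}

From now on $\delta\le\delta_0$. Since $\|D_u\|_F^2\le\|D_u\|\tr D_u\le r\delta\theta_u^2$, Lemma \ref{lem:pilot} yields
\begin{equation}\label{eq:Gamma}
\|\Gamma(s,s')\|\le\sC\delta\,\psi(s,s'),\qquad \|\Gamma(s,s')\|_F\le\sC\sqrt{r\delta}\,\psi(s,s').
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:series}]
Let $\widetilde X_t=X_t-m_t$ and $\mathcal{K}_t=A_{t+1}P_tC_t^\top H_t^{-1}$. Then $\widetilde X_t$ is centered, and
\[
\widetilde X_{t+1}=F_t\widetilde X_t-\mathcal{K}_tV_t+R_{t+1}^{1/2}W_{t+1},\qquad \nu_t=C_t\widetilde X_t+V_t .
\]
We have $F_t=A_{t+1}-\mathcal{K}_tC_t$ and $F_tP_tC_t^\top=\mathcal{K}_t$. Therefore $F_tP_tF_t^\top+\mathcal{K}_t\mathcal{K}_t^\top=F_tP_tA_{t+1}^\top$, and induction gives $\Cov(\widetilde X_t)=P_t+\Gamma(t,t)$. Next,
\[
\Cov(\widetilde X_{s+1},\nu_s)=F_s\big(P_s+\Gamma(s,s)\big)C_s^\top-\mathcal{K}_s=\Gamma(s+1,s)C_s^\top .
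\]
It follows that $\Cov(\widetilde X_t,\nu_s)=\Gamma(t,s)C_s^\top$ for all $t>s$. So the vector $\nu=(\nu_s)_{s<t}$ has covariance $H+G$, where
\[
H=\operatorname{diag}(H_s)\succeq I,\qquad G=\big(C_s\Gamma(s,s')C_{s'}^\top\big)_{s,s'<t}.
\]
By (A1), \eqref{eq:Gamma}, \eqref{eq:geo} and the Schur test, $\|G\|\le\sC\delta$. We decrease $\delta_0$ so that $\|G\|\le1/2$.

The vector $\nu$ is an invertible affine function of $(Y_s)_{s<t}$. Gaussian conditioning gives
\[
\cM_t-m_t=\Cov(\widetilde X_t,\nu)(H+G)^{-1}\nu=\sum_{k\ge1}\Cov(\widetilde X_t,\nu)(-H^{-1}G)^{k-1}H^{-1}\nu .
\]
Written in blocks, this is \eqref{eq:series}.
\end{proof}

\subsection{Results for the probes}

\begin{lem}\label{lem:probe}
Fix $s,s'$, and abbreviate $\widehat\Gamma=\widehat\Gamma(s,s')$ and $\psi=\psi(s,s')$. Then $\E\widehat\Gamma=\Gamma(s,s')$ and $\E\|\widehat\Gamma\|_F^2\le\sC r^2\psi^2$. Moreover, there are matrices $Q,Q'\succeq0$, each of norm at most $\sC\delta^2\psi^2$ and trace at most $\sC r\delta\psi^2$, such that for all vectors $v,v'$,
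\begin{equation}\label{eq:Q}
\E\big[(v^\top\widehat\Gamma v')^2\big]\le\min\big\{(v^\top Qv)\,|v'|^2,\ |v|^2\,(v'^\top Q'v')\big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $\bar s=s\vee s'$. All sums below run over the times $u\le s\wedge s'$ with $\theta_u>0$. The last restart up to time $\bar s$ occurs at $u$ with probability
\[
\pi_u=p_u\prod_{j=u+1}^{\bar s}(1-p_j)=(e^{\gamma\theta_u}-1)\exp\Big(-\gamma\sum_{j=u}^{\bar s}\theta_j\Big)\ge\gamma\theta_u\,e^{-1-2\lambda(\bar s-u)},
\]
where we used \eqref{eq:theta}. On this event
\[
\widehat\Gamma=\pi_u^{-1}E_u\omega_u\omega_u^\top E_u'^\top,\qquad E_u=\Phi_{u,s}D_u^{1/2},\qquad E_u'=\Phi_{u,s'}D_u^{1/2}.
\]
Outside these disjoint events, $\widehat\Gamma=0$. This proves $\E\widehat\Gamma=\Gamma(s,s')$. The Gaussian fourth moment formula gives
\begin{equation}\label{eq:fourth}
\E\big[(v^\top\widehat\Gamma v')^2\big]\le3\sum_u\pi_u^{-1}|E_u^\top v|^2|E_u'^\top v'|^2 .
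\end{equation}
So \eqref{eq:Q} holds with $Q=3\sum_u\pi_u^{-1}\|E_u'\|^2E_uE_u^\top$, and with $Q'$ defined symmetrically. By Lemma \ref{lem:pilot},
\[
\phi:=\sum_u\pi_u^{-1}\theta_u^2\|\Phi_{u,s}\|^2\|\Phi_{u,s'}\|^2\le\sC\sum_u\theta_ue^{-6\lambda(\bar s-u)}\le\sC\psi^2 .
\]
Since $\|D_u\|\le\delta\theta_u$ and $\tr D_u=r\theta_u$, we get $\|Q\|\le3\delta^2\phi$ and $\tr Q\le3r\delta\phi$, and likewise for $Q'$. Summing \eqref{eq:fourth} over two orthonormal bases gives $\E\|\widehat\Gamma\|_F^2\le3r^2\phi$.
\end{proof}

The next lemma carries out the sum over the time indices.

\begin{lem}\label{lem:sum}
Let $(K_1,\dots,K_k)$ be real or complex random kernels, jointly independent of $Y$. Suppose that, with $s_0=t$ and for all $s_1,\dots,s_k<t$,
\[
\E\Big[\big\|K_1(s_0,s_1)\widetilde S_{s_1}\cdots\widetilde S_{s_{k-1}}K_k(s_{k-1},s_k)\big\|_F^2\Big]^{1/2}\le a\,\Delta^{k-1}\prod_{j=1}^k\psi(s_{j-1},s_j).
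\]
Then $\|T_k(K_1,\dots,K_k)\|_{L^2}\le\sC^ka$.
\end{lem}

\begin{proof}
Write $T_k=\sum_{s<t}\Upsilon_s\beta_s$, where $\Upsilon_s$ collects the terms with $s_k=s$. For these terms $\sum_j|s_j-s_{j-1}|\ge t-s$. Minkowski's inequality and \eqref{eq:geo} therefore give
\[
\E\big[\|\Upsilon_s\|_F^2\big]^{1/2}\le a\,(1+8/\alpha)^{k-1}e^{-\lambda(t-s)} .
\]
Since $H+G\preceq2H$, the centered vector $(\beta_s)_{s<t}$ has covariance at most $2\operatorname{diag}(\widetilde S_s)\preceq2\kappa\Delta I$. By independence, $\E|T_k|^2\le2\kappa\Delta\sum_s\E\|\Upsilon_s\|_F^2$. One more use of \eqref{eq:geo} finishes the proof.
\end{proof}

We now compare the $U$-statistic with a polynomial in a single Gaussian kernel. Let $Z,Z'$ be independent centered real Gaussian kernels on $\{0,\dots,t\}^2$, independent of $Y$, each with the same covariance as $\widehat\Gamma$. Put
\[
z=\frac{Z+\mathrm{i}Z'}{\sqrt2},\qquad \widetilde\Gamma=\Gamma+\sqrt{e/J}\;z .
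\]

\begin{lem}\label{lem:compare}
For $1\le k\le J$ we have $\E|U_{k,J}|^2\le\E|T_k(\widetilde\Gamma,\dots,\widetilde\Gamma)|^2$.
\end{lem}

\begin{proof}
Condition on $Y$. Let $\overline T$ be the symmetrization of $T_k$, and put $\Gamma_\circ^i=\widehat\Gamma^i-\Gamma$. For a set $\mathcal{I}=\{i_1,\dots,i_j\}$, let
\[
\overline T_{\mathcal{I}}=\overline T(\Gamma_\circ^{i_1},\dots,\Gamma_\circ^{i_j},\Gamma,\dots,\Gamma),\qquad v_j=\E|\overline T_{\mathcal{I}}|^2 .
\]
Multilinearity gives the Hoeffding decomposition
\[
U_{k,J}=\sum_{j=0}^k\binom kj\binom Jj^{-1}\sum_{\mathcal{I}\subset\{1,\dots,J\},\ |\mathcal{I}|=j}\overline T_{\mathcal{I}} .
\]
Terms with different $\mathcal{I}$ are orthogonal, so $\E|U_{k,J}|^2=\sum_j\binom kj^2\binom Jj^{-1}v_j$. On the other hand,
\[
T_k(\widetilde\Gamma,\dots,\widetilde\Gamma)=\sum_{j=0}^k\binom kj\Big(\frac eJ\Big)^{j/2}\,\overline T(\underbrace{z,\dots,z}_{j},\Gamma,\dots,\Gamma).
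\]
We have $\E[z\otimes z]=0$ and $\E[z\otimes\bar z]=\E[\Gamma_\circ^1\otimes\Gamma_\circ^1]$. By Wick's formula, terms with different $j$ are orthogonal, and each of the $j!$ pairings within a term contributes $v_j$. Hence
\[
\E|T_k(\widetilde\Gamma,\dots,\widetilde\Gamma)|^2=\sum_{j=0}^k\binom kj^2\Big(\frac eJ\Big)^jj!\,v_j .
\]
Finally $J(J-1)\cdots(J-j+1)\ge(J!)^{j/J}\ge(J/e)^j$, that is, $\binom Jj^{-1}\le j!\,(e/J)^j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
The formula for the mean follows from multilinearity, independence and Lemma \ref{lem:probe}. The bound on $U_{1,J}-T_1(\Gamma)$ is Lemma \ref{lem:sum} with $k=1$, $K_1=J^{-1}\sum_i\Gamma_\circ^i$ and $a=\sC r/\sqrt J$.

For the main bound, fix $(s,s')$ and drop it from the notation. The variance of $v^\top Zv'$ is bounded by the right side of \eqref{eq:Q}. So, for unit vectors,
\[
\E\big[(v_1^\top Zv_1'-v_2^\top Zv_2')^2\big]\le2|Q^{1/2}(v_1-v_2)|^2+2|Q'^{1/2}(v_1'-v_2')|^2 .
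\]
The right side is the increment variance of the process $\sqrt2\,(v^\top Q^{1/2}\omega+v'^\top Q'^{1/2}\omega')$, where $\omega,\omega'$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality gives
\[
\E\|Z\|\le\sqrt{2\tr Q}+\sqrt{2\tr Q'}\le\sC\sqrt{r\delta}\,\psi .
\]
Moreover, $\|Z\|$ is a supremum of centered Gaussian variables of variance at most $\|Q\|$. By the Borell--TIS inequality (see \cite[Chapter 2]{AT07} for both results), for $q\ge1$,
\[
\E[\|Z\|^q]^{1/q}\le\E\|Z\|+\sC\sqrt{q\|Q\|}\le\sC\big(\sqrt{r\delta}+\delta\sqrt q\big)\psi .
\]
Also $\E\|Z\|_F^4\le3(\E\|Z\|_F^2)^2\le\sC r^4\psi^4$. Now use \eqref{eq:Gamma}, $r/J\le\delta$ and $k\le J$ to obtain
\begin{align*}
\E\big[\|\widetilde\Gamma\|^{4k}\big]^{1/(4k)}&\le\sC\big(\delta+\sqrt{r\delta/J}+\delta\sqrt{k/J}\big)\psi\le\sC\delta\psi,\\
\E\big[\|\widetilde\Gamma\|_F^4\big]^{1/4}&\le\sC\big(\sqrt{r\delta}+r/\sqrt J\big)\psi\le\sC\sqrt{r\delta}\,\psi .
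\end{align*}
Take $K_1=\dots=K_k=\widetilde\Gamma$ in Lemma \ref{lem:sum}. Bound the first factor in Frobenius norm and the others in operator norm, and recall that $\|\widetilde S_s\|\le\kappa\Delta$. Since $\frac14+\frac{k-1}{4k}\le\frac12$, H\"older's inequality verifies the hypothesis with $a=\sC^k\sqrt{r\delta}\,\delta^{k-1}$. Lemma \ref{lem:compare} concludes the proof.
\end{proof}

Taking $J\ge\max(n,k)$ and using Jensen's inequality, we also have
\begin{equation}\label{eq:Tk}
\|T_k(\Gamma,\dots,\Gamma)\|_{L^2}\le\sC_1^k\sqrt{r\delta}\,\delta^{k-1}\qquad\text{for all }k\ge1 .
\end{equation}

\subsection{Upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With the choices \eqref{eq:param}, $\delta\le\ell e^{-\ell}$, so $\sC_1\delta\le x/2$. If $\sC_0$ is large, then $\delta\le\delta_0$, $e^{-\ell}\le x\le1/2$ and $J\ge\max(n,N/2,2)$. Moreover $(n+2)\ell\le N+3\ell\le4N$, so
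\begin{equation}\label{eq:loss}
x^{-(n+2)}\le e^{4N}.
\end{equation}

For each $k$ with $\PP(\cJ\ge k)>0$, let $\Xi_k=\mathbf{1}\{\cJ\ge k\}\,U_{k,\cJ}/\PP(\cJ\ge k)$. Condition on $\cJ\ge J\ge n$ and apply Proposition \ref{prop:moments}. This gives $\E[\Xi_k\mid Y]=T_k(\Gamma,\dots,\Gamma)$ and $\|\Xi_1-T_1(\Gamma)\|_{L^2}\le\sC r/\sqrt N$. For such $k\ge2$ we have $\PP(\cJ\ge k)\ge x^{2(k-2)}$ in both parts of the theorem. Hence
\[
\|\Xi_k\|_{L^2}\le\frac{\sC\sqrt{rx}\,(x/2)^{k-1}}{\PP(\cJ\ge k)^{1/2}}\le\sC\sqrt{rx^3}\;2^{-k}.
\]
By \eqref{eq:Tk}, $T_k(\Gamma,\dots,\Gamma)$ obeys the last bound for every $k\ge2$. Since $x^3\le\sC e^{-\ell}=\sC r/N$, subtracting \eqref{eq:series} from \eqref{eq:est} gives
\[
\MSE_1\le\sC(r^2/N+rx^3)\le\sC r^2/N
\]
in both parts.

In part (i) the size is at most $N$, and the bias is the tail of \eqref{eq:series}. By \eqref{eq:Tk}, \eqref{eq:loss} and $r\le N$,
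\[
\Bias\le\sC\sqrt r\,x^{J}\le\sC\sqrt N\,(e^4x)^N\le(\sC x)^N .
\]

In part (ii) the series $\sum_k(-1)^{k-1}\Xi_k$ converges absolutely in $L^2$. We may take conditional expectations term by term, and \eqref{eq:series} gives $\E[\widehat m_t\mid Y]=\cM_t$. For $N'\ge N$, by \eqref{eq:loss},
\[
\mathsf{p}(N')\le\PP(\cJ\ge N'-n)=x^{2(N'-n-2)}\le(e^4x)^{2N'} .
\]

The bounds on $\MSE_M$ follow from \eqref{eq:bv}. Finally we enlarge $\sC_0$ so that $\varrho\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
Work on a finite time interval that contains $0,\dots,t+1$. Let $\mathsf{k}$ be the symmetric block matrix whose blocks are the diagonal matrices $\mathsf{k}(s,s')=\Theta_s\cdots\Theta_{s'+1}\Lambda_{s'}$ for $s\ge s'$. By \eqref{eq:probe},
\[
a_jK^j(s,s')=\sum_{i:\,g(i)=j}\mathsf{k}(s,s')_{ii}\,\xi_s^i(\xi_{s'}^i)^\top .
\]
Let $L^{(t)}$ be block diagonal, with blocks $L_s$ for $s<t$ and zero afterwards. Define the vector $h^{(t)}$ in the same way. The matrix $\mathsf{k}L^{(t)}$ connects each group only to the next one, so it is nilpotent. Put
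\[
\mathsf{k}_t=(I+\mathsf{k}L^{(t)})^{-1}\mathsf{k},\qquad B_t=\mathsf{k}_t(t,t),\qquad c_t=(\mathsf{k}_th^{(t)})(t).
\]
Then $B_t$ is block upper triangular with respect to the groups, so $B_tL_t$ is nilpotent. Expand the inverse as a finite geometric series and use $a_1\cdots a_k=1/\PP(\cJ\ge k)$. This shows that $\sum_{g(i)=1}c_t(i)\xi_t^i$ is the sum in \eqref{eq:ord}.

It remains to derive the recursion. From the definition,
\[
\big(I+\mathsf{k}_t(L^{(t+1)}-L^{(t)})\big)\mathsf{k}_{t+1}=\mathsf{k}_t .
\]
Block row $t$ of this identity reads $\mathsf{k}_{t+1}(t,\cdot)=(I+B_tL_t)^{-1}\mathsf{k}_t(t,\cdot)$. Therefore
\[
\mathsf{k}_{t+1}(t,t)=(I+B_tL_t)^{-1}B_t,\qquad(\mathsf{k}_{t+1}h^{(t+1)})(t)=(I+B_tL_t)^{-1}(c_t+B_th_t).
\]
Next, $\mathsf{k}_{t+1}=\mathsf{k}-\mathsf{k}\Psi\mathsf{k}$, where $\Psi=L^{(t+1)}(I+\mathsf{k}L^{(t+1)})^{-1}$ vanishes unless both time indices are at most $t$. For $s\le t$ we have $\mathsf{k}(t+1,s)=\Theta_{t+1}\mathsf{k}(t,s)$ and $\mathsf{k}(s,t+1)=\mathsf{k}(s,t)\Theta_{t+1}$. Hence
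\[
c_{t+1}=\Theta_{t+1}(\mathsf{k}_{t+1}h^{(t+1)})(t),\qquad B_{t+1}-\Lambda_{t+1}=\Theta_{t+1}\big(\mathsf{k}_{t+1}(t,t)-\Lambda_t\big)\Theta_{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cheap}]
We have $\delta^2\le r^2/(nb)\le1/(2\sC_2)$. So $\delta\le\delta_0$ and $\sC_1\delta\le1/2$ if $\sC_2$ is large. By Lemma \ref{lem:probe} and \eqref{eq:Gamma}, for $j\ge2$ and any fixed matrix $B$,
\[
\E\|K^1(s,s')\|_F^2\le\sC r\delta\,\psi^2,\qquad
\E\|BK^j(s,s')\|_F^2\le\|B\|_F^2\Big(\|\Gamma(s,s')\|^2+\frac{\tr Q'}b\Big)\le\sC\|B\|_F^2\,\frac{r^2}{nb}\,\psi^2 .
\]
The groups are independent, so we can integrate out $K^k,\dots,K^1$ in turn. For large $\sC_2$, Lemma \ref{lem:sum} then gives
\[
\|T_k(K^1,\dots,K^k)\|_{L^2}\le\sC\sqrt{r\delta}\,(\sqrt y/2)^{k-1}.
\]
In both cases the $k$th term of \eqref{eq:ord} thus has $L^2$ norm at most $\sC\sqrt{r\delta}\,2^{-k}$. When $\PP(\cJ\ge k)>0$, its conditional mean is the $k$th term of \eqref{eq:series}. The claims on $\Bias$ and $\MSE_1$ follow from this and \eqref{eq:Tk}, since $r\delta=r^2/n$. In case (ii), $\E[\cJ]-1=y/(1-y)\le1$, which bounds the expected size.
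\end{proof}

\subsection{Lower bounds}

We use the following result \cite[Theorem 3.1]{DEM26}. Let $O$ be a Haar-distributed orthogonal $d\times d$ matrix. Let $\mathcal{T}$ be the transcript of a deterministic algorithm that adaptively computes the products of $O$ with $j$ linearly independent vectors. Then there is an orthogonal matrix $\mathsf{U}$, determined by $\mathcal{T}$, such that $O\mathsf{U}=[\mathsf{V}\ \mathsf{W}]$ is Haar-distributed. The first $j$ columns $\mathsf{V}$ are determined by $\mathcal{T}$. Given $\mathcal{T}$, the matrix $\mathsf{W}$ is uniform among the orthonormal bases of the orthogonal complement of the range of $\mathsf{V}$.

Changing the signs of columns of $\mathsf{W}$ does not change its conditional law. So, for every fixed vector $v$,
\begin{equation}\label{eq:haar}
\E[\det O\mid\mathcal{T}]=0\quad\text{if }j<d,\qquad\qquad
\E\big|\E[O^\top\mid\mathcal{T}]\,v\big|^2=\E|\mathsf{V}^\top v|^2=\frac jd|v|^2 .
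\end{equation}
These identities extend to randomized algorithms by conditioning on the seed. An algorithm that makes at most $j\le d$ products can be modified to make exactly $j$ linearly independent ones without losing information. All models below have $\Delta=1$ and $\cM_0=0$.

\begin{lem}\label{lem:char}
For $j\ge1$, $\E[\det O\,\tr O^j]$ equals $(-1)^{d-1}$ if $j-d$ is even and nonnegative, and equals $0$ otherwise.
\end{lem}

\begin{proof}
Let $\mathbf{s}_\mu(O)$ be the Schur polynomial of a partition $\mu$, evaluated at the eigenvalues of $O$. It vanishes if $\mu$ has more than $d$ parts. We use three classical facts \cite[Sections I.3 and VII.3]{Ma95}. First, $\tr O^j=\sum_{i=0}^{j-1}(-1)^i\mathbf{s}_{(j-i,1^i)}(O)$. Second, if $\mu$ has at most $d$ parts, then $\det O\cdot\mathbf{s}_\mu(O)=\mathbf{s}_{\mu+(1^d)}(O)$. Third, for such $\mu$, $\E\,\mathbf{s}_\mu(O)$ is $1$ if all parts of $\mu$ are even, and $0$ otherwise. So the hook $(j-i,1^i)$ contributes exactly when it has $d$ parts, all odd. This means that $i=d-1$ and that $j-d$ is even and nonnegative.
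\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $d_x=d_y=d=N+1$ and $\sigma=r/d\le1$. For an orthogonal matrix $O$, consider the model
\[
R_0=\sigma I,\qquad A_1=\tfrac14(I-O),\qquad C_1=I,
\]
with $A_t=I/2$ for $t\ge2$, $R_t=0$ for $t\ge1$, and $C_t=0$ for $t\ne1$. Here $\|\mathcal{F}_t\|\le1/2$ and $\tr\cP_t\le r$, so the model lies in $\mathfrak{M}(r)$. We have
\[
Y_1\sim\mathcal{N}(0,\Sigma),\qquad\Sigma=I+\tfrac\sigma{16}(2I-O-O^\top),\qquad\cM_2=\tfrac12(I-\Sigma^{-1})Y_1 .
\]
Define $\rho\in(0,1)$ by $\rho/(1-\rho)^2=\sigma/16$. Then $\sigma/20\le\rho\le1/16$, and
\[
\Sigma=\frac{(I-\rho O)(I-\rho O^\top)}{(1-\rho)^2},\qquad\Sigma^{-1}=\frac{1-\rho}{1+\rho}\sum_{j\in\mathbb{Z}}\rho^{|j|}O^j .
\]

Let $O$ be Haar-distributed, and let $\PP$ be the joint law of $O$, the data and the seed. Let $\mathbb{Q}$ be the same law, except that $Y_1$ is an independent standard Gaussian vector. Since $\Sigma\succeq I$ and $\tr(\Sigma-I)\le r/4$, we have $d\mathbb{Q}/d\PP\le(\det\Sigma)^{1/2}\le e^{r/8}$. We test the filter against $\zeta=(\det O)Y_1$. By Lemma \ref{lem:char} and $\E\det O=0$,
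\begin{equation}\label{eq:corr}
\big|\E_{\mathbb{Q}}\langle\cM_2,\zeta\rangle\big|=\frac12\big|\E[\det O\,\tr\Sigma^{-1}]\big|=\frac{\rho^d}{(1+\rho)^2}\ge\frac{\rho^d}2 .
\end{equation}

Let $\mathcal{B}$ be the event that the filter asks for more than $N$ runs at stage $1$. Then $\widehat m_2\mathbf{1}_{\mathcal{B}^c}$ can be computed from the seed, the data and at most $d-1$ products with $O$. Under $\mathbb{Q}$, the seed and the data are independent of $O$. By \eqref{eq:haar}, $\E_{\mathbb{Q}}[\langle\widehat m_2,\zeta\rangle\mathbf{1}_{\mathcal{B}^c}]=0$. Consequently
\[
\E_{\mathbb{Q}}\langle\cM_2,\zeta\rangle=\E_{\mathbb{Q}}\big\langle\cM_2-\E[\widehat m_2\mid O,Y],\zeta\big\rangle+\E_{\mathbb{Q}}\big[\langle\widehat m_2,\zeta\rangle\mathbf{1}_{\mathcal{B}}\big].
\]
Now $\E_{\mathbb{Q}}|\zeta|^2=d$, $\E_{\mathbb{Q}}[|\zeta|^2\mathbf{1}_{\mathcal{B}}]\le d\,\mathsf{p}(N)$ and $\E_{\PP}|\cM_2|^2\le\E_{\PP}|X_2|^2\le r$. The Cauchy--Schwarz inequality and \eqref{eq:corr} give
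\[
\frac{\rho^d}2\le e^{r/16}\sqrt d\,\Big(\Bias+\sqrt{\mathsf{p}(N)}\,\big(\sqrt{\MSE_1}+\sqrt r\big)\Big).
\]
Since $1\le r\le N$, we have $\rho^d\ge(r/(40N))^N/(40N)$ and $e^{r/16}\le e^{N/16}$. The remaining factors are polynomial in $N$ and are absorbed into $\mathsf{c}^N$.
\end{proof}

Parts (ii) and (iii) rest on a model whose filter is a product of adjoints.

\begin{lem}\label{lem:chain}
Let $\sigma\in(0,1]$ and an integer $d\ge N+1$ satisfy $7\sigma d\le r$. Then every filter of size at most $N$ satisfies, for all $k\ge1$,
\begin{equation}\label{eq:chain}
\Big(\frac\sigma{1+\sigma}\Big)^k\sqrt d\le\Bias+\Big(\frac{N+1}d\Big)^{k/2}\big(\sqrt{\MSE_1}+\sigma\sqrt d\big).
\end{equation}
\end{lem}

\begin{proof}
Put $q=\sigma(1+\sigma)$ and $\rho=\sigma/(1+\sigma)\le1/2$. The state $X_t=(X^1_t,X^2_t,X^3_t)$ has three blocks in $\mathbb{R}^d$. Given orthogonal matrices $O_t$, set
\begin{gather*}
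A_t(x^1,x^2,x^3)=(0,\ x^1,\ O_tx^1-x^2),\qquad C_t(x^1,x^2,x^3)=x^3,\\
R_0=\operatorname{diag}(qI,\sigma I,0),\qquad R_t=\operatorname{diag}(qI,0,0)\quad(t\ge1).
\end{gather*}

\emph{The exact filter.} For $t\ge1$ we have $Y_t=O_tX_t^2-X_{t-1}^2+V_t$. Here $X_t^2=X^1_{t-1}\sim\mathcal{N}(0,qI)$ is independent of $X^2_{t-1}$ and $Y_0,\dots,Y_{t-1}$. We claim that, given $Y_0,\dots,Y_t$, the law of $X_t^2$ is $\mathcal{N}(\mu_t,\sigma I)$, where
\[
\mu_0=0,\qquad\mu_t=\rho\,O_t^\top(Y_t+\mu_{t-1}).
\]
This is clear for $t=0$. Assume it at time $t-1$ and condition on $Y_0,\dots,Y_{t-1}$. Then $Y_t$ has mean $-\mu_{t-1}$ and covariance $(q+\sigma+1)I=(1+\sigma)^2I$, and $\Cov(X_t^2,Y_t)=qO_t^\top$. So the gain is $\rho O_t^\top$ and the new covariance is $q(1-\rho)I=\sigma I$, as claimed. It follows that $\cM_{k+1}=(0,0,-\mu_k)$, with
\begin{equation}\label{eq:mu}
\mu_k=\sum_{j=1}^k\rho^{k-j+1}O_k^\top\cdots O_j^\top Y_j,\qquad\E|\mu_k|^2=(q-\sigma)d=\sigma^2d .
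\end{equation}

\emph{The model lies in $\mathfrak{M}(r)$.} We have $\|A_t\|^2\le3$, $\|S_t\|=1$ and $\tr R_t\le\tr\cP_t\le(3q+\sigma)d\le r$. The gain computed above gives
\[
\mathcal{F}_t(x^1,x^2,x^3)=\big(0,\ x^1,\ O_{t+1}x^1-x^2+\rho\,O_t^\top x^3\big),
\]
with the last term absent for $t=0$. Thus $\|\mathcal{F}_t\|\le2$. After two steps only the third block is nonzero, and each further step multiplies its norm by $\rho$. So $\|\mathcal{E}_{s,t}\|\le16\cdot2^{-(t-s)}$, and (A2) holds.

\emph{What the filter learns.} Let $O_1,\dots,O_k$ be independent and Haar-distributed, and let $O_t=I$ for $t>k$. Put $\zeta_0=V_1$ and $\zeta_t=O_t^\top\zeta_{t-1}$. The noise $V_1$ enters the data only through $Y_1$, so \eqref{eq:mu} gives
\begin{equation}\label{eq:corr2}
\E\langle\mu_k,\zeta_k\rangle=\rho^kd .
\end{equation}
Let $\mathscr{G}_0$ be generated by the seed, $X_0$ and all $W_t,V_t$. It is independent of the matrices $O_t$. Each model run at stage $t$ needs one product with $O_t$, and one more product, $O_tX^1_{t-1}$, determines $Y_t$. Let $\mathscr{G}_t$ be generated by $\mathscr{G}_{t-1}$ and the transcript of these products, padded to $N+1$ linearly independent ones. Then $\widehat m_{k+1}$ is $\mathscr{G}_k$-measurable.

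Given $\mathscr{G}_{t-1}$, the matrix $O_t$ and its transcript are independent of $\zeta_{t-1}$. Hence
\[
\E[\zeta_t\mid\mathscr{G}_t]=\E[O_t^\top\mid\mathscr{G}_t]\;\E[\zeta_{t-1}\mid\mathscr{G}_{t-1}] .
\]
Applying \eqref{eq:haar} conditionally on $\mathscr{G}_{t-1}$, for $t=k,\dots,1$, we find
\begin{equation}\label{eq:loss2}
\E\big|\E[\zeta_k\mid\mathscr{G}_k]\big|^2=\Big(\frac{N+1}d\Big)^kd .
\end{equation}

\emph{Conclusion.} Let $-\widehat\mu$ be the third block of $\widehat m_{k+1}$. By \eqref{eq:corr2},
\[
\rho^kd=\E\langle\mu_k-\widehat\mu,\zeta_k\rangle+\E\big\langle\widehat\mu,\E[\zeta_k\mid\mathscr{G}_k]\big\rangle .
\]
The vector $\zeta_k$ does not involve the seed. Integrating out the seed first bounds the first term by $\Bias\cdot\sqrt d$. For the second term, use \eqref{eq:loss2} and $\|\widehat\mu\|_{L^2}\le\sqrt{\MSE_1}+\sigma\sqrt d$. Dividing by $\sqrt d$ gives \eqref{eq:chain}.
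\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii) and (iii)]
Write $\mathsf{e}=\sqrt{\MSE_M}$.

(ii) The average of $M$ runs is itself a filter, of size at most $NM$. Apply Lemma \ref{lem:chain} to it with $k=1$, $d=16(NM+1)$ and $\sigma=r/(7d)$. This gives
\[
\tfrac12\sigma\sqrt d\le\mathsf{e}+\tfrac14\big(\mathsf{e}+\sigma\sqrt d\big).
\]
Hence $\mathsf{e}^2\ge\sigma^2d/25=r^2/(1225\,d)\ge\mathsf{c}r^2/(NM)$.

(iii) Take $\sigma=1$ and $d=\lfloor r/7\rfloor$. Since $r\ge256$, we have $d\ge r/8$, and so $(N+1)/d\le\vartheta:=16N/r\le1/16$. By \eqref{eq:bv} and \eqref{eq:chain},
\[
2^{-k}\sqrt d\le\mathsf{e}+\vartheta^{k/2}\big(\sqrt M\,\mathsf{e}+\sqrt d\big).
\]
Choose $k=1+\lfloor\log M/\log(1/\vartheta)\rfloor$. Then $M\vartheta^k\le1$ and $\vartheta^{k/2}\le4^{-k}\le2^{-k-1}$. Thus $2\mathsf{e}\ge2^{-k-1}\sqrt d$, and
\[
\mathsf{e}^2\ge\frac d{16}\,4^{-k}\ge\frac r{512}\,M^{-\log4/\log(1/\vartheta)} .\qedhere
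\]
\end{proof}

\end{document}
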